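# ON THE ACCELERATION OF BALANCED $K$-WEAK SPLITTINGS: THE EXACT RATE AND THE THRESHOLD $e^{\pi}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shekhar, Mishra and Mishra (2022) observed that a convergent double $K$-weak splitting of type II is never faster than the single splitting behind it. We ask how much acceleration a cone hypothesis can guarantee. Call a splitting $A=U-V$ $\kappa$-balanced if $U$ is symmetric positive definite and each of $U^{-1}V$ and $U^{-1}V^\top$ is at most $\kappa$ times the other in the order of a proper cone. For the class of such splittings with $\varrho(U^{-1}V)\le q<1$, taken over all dimensions and all cones, we find the exact eigenvalue region. We also find the optimal worst-case convergence factor of semi-iterative methods in closed form. This factor is smaller than $q$ if and only if $\kappa<e^\pi$. A double splitting with scalar relaxation and momentum parameters improves on $q$ in the worst case if and only if $q^2+2(\pi^{-1}\log\kappa)^4<1$. The results are already sharp for splittings of monotone matrices that are weak regular of both types in the entrywise order.

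**Keywords:** linear system; proper cone; weak splitting; double splitting; semi-iterative method; eigenvalue region

**MSC 2020:** 65F10, 15B48, 15A42, 31A15

## 1. Introduction

Let $A$ be a real non-singular matrix of order $n$. To solve
$$Ax=b,\tag{1.1}$$
one may choose a splitting $A=U-V$ and iterate
$$x^{m+1}=Hx^m+U^{-1}b,\qquad H=U^{-1}V.\tag{1.2}$$
A double splitting $A=P-R-S$, in the sense of Woźnicki [19], gives the scheme
$$x^{m+1}=P^{-1}Rx^m+P^{-1}Sx^{m-1}+P^{-1}b,\tag{1.3}$$
whose convergence factor is the spectral radius of
$$W=\begin{pmatrix}P^{-1}R&P^{-1}S\\ I&O\end{pmatrix}.$$

Convergence and comparison theorems for (1.3) were obtained under entrywise nonnegativity by Shen and Huang [16], and for a proper cone $K$ by Hou [11] and Wang [18]. Those works assume that $P^{-1}R$ and $P^{-1}S$ are nonnegative (type I). Shekhar, Mishra and Mishra [15] treated the case in which $RP^{-1}$ and $SP^{-1}$ are $K$-nonnegative (type II). They also showed that a convergent splitting of this kind satisfies $\varrho(W)\ge\varrho(P^{-1}(R+S))$. Within this theory, therefore, the second step brings no gain.

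In contrast, Golub and Varga [8] obtained a large gain when $U$ is positive definite and both $U$ and $V$ are symmetric. Without symmetry, the best semi-iterative method is determined by a set known to contain the spectrum [6]. Results on accelerating nonnegative iterations accordingly assume reversibility [9] or a spectral enclosure [1]. This raises the question of what can be deduced from cone inequalities.

Nonnegativity alone gives nothing, as multiples of cyclic permutations show. We therefore compare the type I matrix $U^{-1}V$ with the transposed type II matrix $(VU^{-1})^\top$. We call the splitting *$\kappa$-balanced*, $\kappa>1$, if $U$ is symmetric positive definite and each of these two matrices is at most $\kappa$ times the other in the order of a proper cone. Throughout,
$$s=\tfrac12\log\kappa,\qquad \ell=\tfrac1\pi\log\kappa .$$
For the class of all $\kappa$-balanced splittings with $\varrho(H)\le q<1$, of any order and for any cone, we do the following.

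(i) We determine the closure of the set of eigenvalues of $H$. It is the whole disc of radius $q$ exactly when $\kappa\ge e^\pi$.

(ii) We determine the optimal worst-case factor of semi-iterative methods. There is no gain if $\kappa\ge e^\pi$. If $\kappa<e^\pi$, the rate of convergence is multiplied by a factor that tends to $\frac12(\ell+\ell^{-1})$ as $q\to1$.

(iii) We show that a double splitting with scalar parameters gains in the worst case if and only if $q^2+2\ell^4<1$.

The closest earlier result is the ellipse bound for Markov generators conjectured by Uhl and Seifert [17] and proved by Kolchinsky, Ohga and Ito [12]. It applies when $K=\mathbb R^n_+$ and $U$ is diagonal, and then places the spectrum of $H/q$ in the ellipse with semi-axes $1$ and $(\kappa-1)/(\kappa+1)$. In that case acceleration is possible for every finite $\kappa$. The proof uses the cycles of a graph, which a general cone does not provide. Our results show that the ellipse bound is false for balanced splittings in general, for every $\kappa>1$, and identify the region that replaces it.

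Section 2 contains notation and analytic lemmas. Section 3 proves the enclosure, its sharpness, and the comparison results. Section 4 evaluates the optimal factor in a few cases, and Section 5 concludes.

## 2. Preliminaries

A proper cone $K\subseteq\mathbb R^n$ is a closed, convex, pointed cone with nonempty interior. We write $X\ge_K0$ if $XK\subseteq K$, and $X\ge_KY$ if $X-Y\ge_K0$. The subscript is omitted for $K=\mathbb R^n_+$. The spectrum and the spectral radius are denoted by $\sigma(\cdot)$ and $\varrho(\cdot)$. A splitting $A=U-V$ is $K$-weak of type I if $U^{-1}V\ge_K0$, and of type II if $VU^{-1}\ge_K0$. It is $K$-weak regular if, in addition, $U^{-1}\ge_K0$.

Let $G_0=\widehat{\mathbb C}\setminus[-1,1]$, and let $\chi(z)=z-\sqrt{z^2-1}$ be the conformal map of $G_0$ onto the unit disc with $\chi(\infty)=0$. We use the Riesz decomposition theorem, and the maximum principle for subharmonic functions that are bounded above, with finitely many exceptional boundary points. Both can be found in [14], as can the next result.

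**Lemma 2.1** (Bernstein, Walsh). *Let $E\subset\mathbb C$ be a compact connected set with more than one point and connected complement. Let $\mathcal G$ be the Green function of the complement with pole at infinity, extended by zero on $E$.*

(i) *If $\deg p\le m$, then $|p(z)|\le e^{m\mathcal G(z)}\max_E|p|$.*

(ii) *A function analytic on $\{\mathcal G<c\}$ can be approximated on $E$ by polynomials of degree at most $m$ with error $O(e^{-c'm})$, for every $c'<c$.*

Let $u_n$ be the Chebyshev polynomials of the second kind, so that $u_n(\cos\phi)=\sum_{j=0}^ne^{i(n-2j)\phi}$. For an integer $k\ge0$ and a polynomial $p$, put
$$T_kp(t)=\frac1{2\pi}\int_0^{2\pi}p(t\cos\phi)e^{-ik\phi}\,d\phi .$$
The functions $Z_n=T_ku_n$ are Zernike's radial polynomials. The following relation is familiar from tomography [3], [13]. We include its proof.

**Lemma 2.2.** *For $n,n'\in\{k,k+2,\dots\}$ we have $\int_0^1Z_nZ_{n'}\,t\,dt=\delta_{nn'}/(2n+2)$.*

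*Proof.* The vertical chord of the unit disc with abscissa $x$ has length $2\sqrt{1-x^2}$, which is the orthogonality weight of the $u_n$. The mean over this chord of a polynomial of degree $d$ in $(x,y)$ is a polynomial in $x$ of degree at most $d$. Hence $v_{n,\phi}=u_n(x\cos\phi+y\sin\phi)$ is orthogonal on the disc to all polynomials of degree less than $n$. This holds first for $\phi=0$ and then, by rotation, for all $\phi$.

It follows that the chord mean of $v_{n,\phi}$ is a multiple of $u_n(x)$. Letting $x\to1$ identifies the multiple as $u_n(\cos\phi)/(n+1)$. Therefore
$$\iint v_{n,\phi}\,v_{n',\phi'}\,dx\,dy=\delta_{nn'}\frac{\pi\,u_n(\cos(\phi-\phi'))}{n+1}.$$
Taking the Fourier coefficients of order $k$ in $\phi$ and $-k$ in $\phi'$ gives the assertion. ∎

The next lemma is a variant of a positivity theorem of De Angelis [4], and is proved by the same saddle point method.

**Lemma 2.3.** *Let $\psi_k\to\psi$ locally uniformly in the unit disc, where all the functions are analytic and real on the real axis. Suppose that $\operatorname{Im}(t\psi'(t))>0$ for $\operatorname{Im}t>0$. Write $e^{k\psi_k(t)}=\sum_jc_{k,j}t^j$ and let $0<t_0<1$. Then, for all large $k$, every partial sum $\sum_{i\le j}c_{k,i}t_0^i$ is positive.*

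*Proof.* Put $F=t\psi'$ and $F_k=t\psi_k'$, and fix $t_1\in(t_0,1)$. We have $F'>0$ on $(-1,1)$, since otherwise $\operatorname{Im}F$ would take negative values in the upper half-disc. The quotient $\operatorname{Im}F(t)/\operatorname{Im}t$ is the mean of $F'$ over the segment $[\bar t,t]$. It is therefore continuous and positive on $|t|\le t_1$, and the corresponding quotients for $F_k$ converge to it uniformly. So there is $c>0$ such that, for large $k$, $0\le x\le t_1$ and real $\phi$,
$$F_k'(x)\ge c,\qquad \operatorname{Re}\psi_k(xe^{i\phi})\le\psi_k(x)-cx(1-\cos\phi).\tag{2.1}$$
The second inequality follows by integrating $\partial_\phi\operatorname{Re}\psi_k=-\operatorname{Im}F_k$.

We claim that $c_{k,j}>0$ for $0\le j\le kF_k(t_1)$ when $k$ is large. Otherwise $c_{k,j_k}\le0$ along a subsequence on which $j_k$ is constant or tends to infinity. The first case is impossible, because $e^{k(\psi_k(t/k)-\psi_k(0))}\to e^{\psi'(0)t}$ locally uniformly and $\psi'(0)>0$.

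In the second case choose $x_k\in(0,t_1]$ with $kF_k(x_k)=j_k$. Then $L_k=kx_k\to\infty$, and we may assume that $x_k\to x$. By Cauchy's formula, $c_{k,j_k}$ is a positive multiple of
$$\int_{|y|\le\pi\sqrt{L_k}}\exp\Big(k\psi_k\big(x_ke^{iy/\sqrt{L_k}}\big)-k\psi_k(x_k)-ij_ky/\sqrt{L_k}\Big)\,dy .$$
The exponent equals $-\frac12F_k'(x_k)y^2+O(|y|^3/\sqrt{L_k})$, and its real part is at most $-2cy^2/\pi^2$ by (2.1). The integral thus tends to $\sqrt{2\pi/F'(x)}>0$. This proves the claim.

Finally, (2.1) gives $|c_{k,j}|\le e^{k\psi_k(t_1)}t_1^{-j}$. Hence
$$e^{-k\psi_k(t_0)}\sum_{j>kF_k(t_1)}|c_{k,j}|t_0^j\le\frac{t_1}{t_1-t_0}\exp\Big(k\int_{t_0}^{t_1}\frac{F_k(x)-F_k(t_1)}x\,dx\Big)\to0 .$$
The remaining partial sums are therefore $(1+o(1))e^{k\psi_k(t_0)}$, uniformly in $j$. ∎

We now introduce the function that governs the problem. For $1<\kappa<e^\pi$ and $0<q<1$, put
$$\alpha=\arcsin\ell^2,\qquad\Gamma=\{\pm e^{i\phi}:|\phi|\le\alpha\},\qquad G=\mathbb C\setminus([-1,1]\cup\Gamma),$$
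and
$$r(\kappa,q)=q\,\frac{\tau(1+\ell\tau)}{\tau+\ell}\exp\Big(2\ell\arctan\frac{1-\tau}{1+\tau}\Big),\qquad \tau=\Big(\frac{2\ell^2}{1-q^2+\sqrt{(1-q^2)^2+4q^2\ell^4}}\Big)^{1/2}.\tag{2.2}$$
For $\kappa\ge e^\pi$ we put $r(\kappa,q)=q$.

**Lemma 2.4.** *Let $1<\kappa<e^\pi$. There is a function $h$, continuous on $\mathbb C\setminus\{\pm1\}$, bounded near $\pm1$ and symmetric about both axes, with the following properties.*

(i) *$h$ is harmonic in $G$, and $h-\log|z|$ is harmonic at infinity. Moreover, $h=0$ on $(-1,1)$, $h=s$ on $\Gamma\setminus\{\pm1\}$, and $h(z)\to s$ as $z\to\pm1$ with $|z|>1$.*

(ii) *The radial derivative of $h$ is positive in $G$. The angular derivative is positive in the part of $G$ lying in the open first quadrant. In particular, $h>s$ on $\{|z|\ge1\}\setminus\Gamma$.*

(iii) *$h$ is superharmonic in $\mathbb C\setminus[-1,1]$, and $h\ge-\log|\chi|$ there.*

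(iv) *$e^{s-h(1/q)}=r(\kappa,q)<q$, and $\log r(\kappa,q)/\log q\to\frac12(\ell+\ell^{-1})$ as $q\to1$.*

*Proof.* Put $a=\ell^2$, and let $\mathcal Q$ be the open first quadrant with $\Gamma$ removed. Define
$$Y=\frac{z^2-1}{z^2+1},\qquad X=\sqrt{a^2+(1-a^2)Y^2},\qquad f=\Big(\frac{1+a}2\cdot\frac{X+1}{X+a}\Big)^{1/2}.$$
The function $Y$ maps $\mathcal Q$ onto the upper half-plane slit along $(0,i\tan\alpha]$. We choose the roots so that $X$ maps $\mathcal Q$ onto the upper half-plane and $f$ maps it onto the open fourth quadrant.

The segment $(0,1)$, the inner side of the arc, its outer side and the ray $(1,\infty)$ correspond to $X$ in $(-1,-a)$, $(-a,0)$, $(0,a)$ and $(a,1)$, respectively. The imaginary axis corresponds to the part of the extended real line outside $[-1,1]$. Thus $f$ is imaginary on $(0,1)$ and positive on the other pieces. It is continuous up to the boundary, except that
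$$f(z)=\frac{i\ell}{z-1}+O(1)\qquad(z\to1,\ |z|<1).$$
Also, $f=O(z)$ at the origin and $f=1+O(z^{-2})$ at infinity.

Set $h(z)=\operatorname{Re}\int_0^zf(\zeta)\,d\zeta/\zeta$ on $\mathcal Q$. In polar coordinates,
$$\partial h/\partial\log|z|=\operatorname{Re}f,\qquad\partial h/\partial\phi=-\operatorname{Im}f.$$
So $h=0$ on $[0,1)$, and $h$ takes one constant value on both sides of the arc. Near $1$ and inside the disc, $h=\ell(\pi-\arg(z-1))+o(1)$. The constant is therefore $\ell\pi/2=s$. The normal derivative vanishes on $(1,\infty)$ and on the imaginary axis, so the even extension across both axes satisfies (i) and (ii).

The two sides of a point of the arc correspond to opposite values of $X$, and $f$ is a decreasing function of $X>-a$. Hence the radial derivative jumps downwards across the arc. The gradient is bounded at the tip, so $h$ is superharmonic off $[-1,1]$. The bounded superharmonic function $h+\log|\chi|$ on $G_0$ tends to zero on $(-1,1)$, and is thus nonnegative. This proves (iii).

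For (iv), parametrize $z>1$ by
$$z^2=1+\frac{a(1-\tau^4)}{\tau^2-a}=\frac{\tau^2(1-a\tau^2)}{\tau^2-a},\qquad \ell<\tau<1 .$$
The point $z=1/q$ corresponds to the value of $\tau$ in (2.2). Substitution gives
$$X=\frac{a(1+\tau^4-2a\tau^2)}{2\tau^2-a(1+\tau^4)},\qquad f=\frac{(1+\ell^2)\tau}{\ell(1+\tau^2)},\qquad \frac{dh}{d\tau}=\frac{2\ell}{1+\tau^2}-\frac\ell{\tau^2-\ell^2}-\frac\ell{1-\ell^2\tau^2}.$$
Since $h\to s$ as $\tau\to1$, we obtain
$$h=\frac12\log\frac{(\tau+\ell)(1-\ell\tau)}{(\tau-\ell)(1+\ell\tau)}+2\ell\arctan\tau ,$$
which yields $e^{s-h(1/q)}=r(\kappa,q)$. The other assertions hold because $f>1$ on $(1,\infty)$ and $f(1+)=\frac12(\ell+\ell^{-1})$. ∎

## 3. Main results

Let $U$ be symmetric positive definite. We denote by $\|\cdot\|_U$ the operator norm for the inner product $x^*Uy$, and by $\dagger$ the corresponding adjoint. Thus $H^\dagger=U^{-1}V^\top$.

**Definition 3.1.** Let $\kappa>1$. A splitting $A=U-V$ is *$\kappa$-balanced* with respect to a proper cone $K$ if $U$ is symmetric positive definite and
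$$\kappa H\ge_KH^\dagger,\qquad\kappa H^\dagger\ge_KH.\tag{3.1}$$
For $0<q<1$, let $\mathcal B(\kappa,q)$ be the class of all such splittings, of any order and for any $K$, with $\varrho(H)\le q$. Let $\mathcal B_+(\kappa,q)$ be the subclass with $K=\mathbb R^n_+$ and $U^{-1}\ge0$.

Condition (3.1) implies $H\ge_K0$ and $H^\dagger\ge_K0$. Since $(H^\dagger)^\top=VU^{-1}$, a balanced splitting is $K$-weak of both types when $K$ is self-dual. In particular, the members of $\mathcal B_+(\kappa,q)$ are weak regular of both types, and $A^{-1}=\sum_mH^mU^{-1}\ge0$. Imposing (3.1) on $VU^{-1}$ and $V^\top U^{-1}$ instead amounts to replacing $K$ by $U^{-1}K$. The type II version of the definition is therefore covered as well.

**Example 3.1.** A splitting is $\kappa$-balanced for $\mathbb R^n_+$ if $U$ is a symmetric non-singular $M$-matrix and $0\le v_{ij}\le\kappa v_{ji}$ for all $i,j$. If $K$ is self-dual, such as the ice cream cone or the positive semidefinite cone, then $U=I$ and $V=\kappa B+B^\top$ give a $\kappa$-balanced splitting for every $B\ge_K0$.

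**Example 3.2.** Definiteness cannot be dropped. Let $C$ be the cyclic shift, $U$ the reversal permutation and $V=qUC$. Both $U$ and $V$ are symmetric, so (3.1) holds entrywise for every $\kappa$. Yet the eigenvalues of $H=qC$ become dense on $|z|=q$ as $n\to\infty$.

**Definition 3.2.** For $1<\kappa<e^\pi$, let
$$\Omega_\kappa=[-1,1]\cup\{z:h(z)\le s\}.$$
For $\kappa\ge e^\pi$, let $\Omega_\kappa$ be the closed unit disc.

Suppose that $\kappa<e^\pi$. By Lemma 2.4, $\Omega_\kappa$ is compact and star-shaped about $0$. It lies in the closed unit disc and meets the unit circle exactly in $\Gamma$. The non-real points with $h<s$ are dense in it, and $h-s$ is the Green function of its complement.

### 3.1. Location of the eigenvalues

For norm estimates we use a constant $M$ such that
$$\|Y\|_U\le Mq^m\quad\text{whenever } m\ge0\text{ and }H^m\ge_KY\ge_K0.\tag{3.2}$$
Such a constant exists for every $q>\varrho(H)$, because the $K$-nonnegative matrices form a closed pointed cone in a finite-dimensional space. Taking $m=0$ shows that $M\ge1$.

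The proof below uses a pencil of the kind that occurs in Levinger's theorem and in the theory of the numerical range [5]. Its resolvent is continued by a Hartogs-type estimate of Laurent coefficients.

**Theorem 3.1.** *Let $A=U-V$ be $\kappa$-balanced with respect to a proper cone. Then*
$$\sigma(H)\subseteq\varrho(H)\,\Omega_\kappa .$$
*If $\kappa<e^\pi$, condition (3.2) holds for some $q>0$, and $E$ is a compact set disjoint from $\Omega_\kappa$, then*
$$\|(zI-H/q)^{-1}\|_U\le CM\qquad(z\in E),$$
*where $C$ depends only on $\kappa$ and $E$.*

*Proof.* The inclusion is trivial for $\kappa\ge e^\pi$. For $\kappa<e^\pi$ it follows from the resolvent estimate on letting $q\downarrow\varrho(H)$. To prove that estimate, we scale $V$ so that $q=1$.

Put $B=(e^sH-e^{-s}H^\dagger)/(e^{2s}-e^{-2s})$. By (3.1), both $B$ and $B^\dagger$ are $K$-nonnegative. The pencil $H(w)=wB+w^{-1}B^\dagger$ satisfies $H(e^s)=H$. Write
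$$H(w)^m=\sum_{|j|\le m}B_{m,j}w^j .$$
Then $H^m\ge_Ke^{sj}B_{m,j}\ge_K0$ and $B_{m,-j}=B_{m,j}^\dagger$. Hence
$$\|B_{m,j}\|_U\le Me^{-s|j|}.$$
For $|w|=1$ the matrix $H(w)$ is self-adjoint, so $\|H(w)\|_U^m\le(2m+1)M$ for all $m$. Thus its spectrum lies in $[-1,1]$.

The functions
$$N_j(z)=\frac1{2\pi}\int_0^{2\pi}(zI-H(e^{i\phi}))^{-1}e^{-ij\phi}\,d\phi,\qquad j\in\mathbb Z,$$
are therefore analytic off $[-1,1]$, and
$$\|N_j(z)\|_U\le1/\operatorname{dist}(z,[-1,1]).\tag{3.3}$$
For $|z|>1$ we also have
$$N_j(z)=\sum_{m\ge|j|}B_{m,j}z^{-m-1},\qquad\|N_j(z)\|_U\le\frac{Me^{-s|j|}}{|z|-1}.\tag{3.4}$$

Choose $0<\theta<1$ and $0<\delta<s$, depending only on $\kappa$ and $E$, such that $h(\theta z)\ge s+2\delta$ on $E$. Let
$$G_1=\{z:\theta z\in G,\ h(\theta z)>\delta\}.$$
This set has a positive distance $d$ from $[-1,1]$, because $h(\theta z)$ is continuous near that segment and vanishes on it. The function
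$$\log\|N_j(z)\|_U+|j|\,(h(\theta z)-\delta)$$
is subharmonic in $G_1$. It is bounded above, since $N_j=O(z^{-|j|-1})$ at infinity.

At a finite boundary point other than $\pm1/\theta$, either $h(\theta z)=\delta$ or $\theta z\in\Gamma$. In the first case the function is at most $\log(1/d)$, by (3.3). In the second it is at most $\log(M/(1-\theta))$, by (3.4). The maximum principle gives
$$\|N_j(z)\|_U\le C_0Me^{-|j|(h(\theta z)-\delta)}\quad(z\in G_1),\qquad C_0=\max\{d^{-1},(1-\theta)^{-1}\}.$$

Consequently, $N(z)=\sum_je^{sj}N_j(z)$ converges locally uniformly in $G_2=\{z\in G_1:h(\theta z)>s+\delta\}$. This open set is connected, because each of its points is joined to a neighbourhood of infinity along a ray. For large $|z|$, (3.4) gives $N(z)=\sum_mH^mz^{-m-1}$. Hence $(zI-H)N(z)=I$ throughout $G_2$. On $E$ we obtain $\|N(z)\|_U\le C_0M\sum_je^{-\delta|j|}$. ∎

### 3.2. Sharpness of the enclosure

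We construct splittings whose eigenvalues fill $q\Omega_\kappa$. First we convert $h$ into functions with positive Laurent coefficients, then into small signed measures with positive moments, and finally into nonnegative matrices. The first step follows the strategy used by Bergweiler and Eremenko [2] for polynomials with positive coefficients.

In Lemmas 3.1 and 3.2 we fix $1<\kappa<e^\pi$ and $0<\theta<1$.

**Lemma 3.1.** *For all large $k$ there are functions $g_k$, analytic in $G_0$, such that*

(i) *$g_k(z)=\sum_{j\ge0}d_{k,j}z^{-k-2j-1}$ for $|z|>1$, with all $d_{k,j}>0$;*

(ii) *$|g_k(z)|\le|z|/|z^2-1|$;*

(iii) *$k^{-1}\log|g_k(z)|\to-h(z/\theta)$ locally uniformly in $\theta G\setminus[-1,1]$.*

*Proof.* The function $v=h+\log|\chi|$ is bounded, nonnegative and superharmonic in $G_0$, and it tends to zero on $(-1,1)$. Its greatest harmonic minorant is therefore zero. By the Riesz theorem,
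$$v(z)=-\int\log\Big|\frac{\chi(z)-\chi(\zeta)}{1-\overline{\chi(\zeta)}\chi(z)}\Big|\,d\nu(\zeta),$$
where $\nu$ is a positive measure on $\Gamma\setminus\{\pm1\}$, symmetric about both axes.

Restrict $\nu$ to an increasing sequence of compact symmetric sets exhausting $\Gamma\setminus\{\pm1\}$. By Dini's theorem, the resulting potentials converge to $v$ locally uniformly in $G\cup\{\infty\}$. Each restriction is a finite measure, so it is the weak limit of measures $k^{-1}\sum\delta_\zeta$ on the same compact set, with the points grouped in quadruples $\pm\zeta,\pm\bar\zeta$.

A diagonal argument now gives finite lists $\mathcal Z_k$ of such quadruples for which
$$\Pi_k(z)=\chi(z)^k\prod_{\zeta\in\mathcal Z_k}\frac{\chi(z)-\chi(\zeta)}{1-\overline{\chi(\zeta)}\chi(z)}$$
satisfies $k^{-1}\log|\Pi_k/\chi^k|\to-v$ locally uniformly in $G\cup\{\infty\}$. Clearly $|\Pi_k|\le1$. Then
$$g_k(z)=\frac z{z^2-1}\,\Pi_k(z/\theta)$$
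satisfies (ii) and (iii).

The product over one quadruple is even, real on the real axis and positive at infinity. It has no zeros in $|z|>1$. Hence $\Pi_k(z)=z^{-k}e^{k\psi_k(z^{-2})}$ there, with $\psi_k$ analytic in the unit disc and real on the real axis. Moreover $\psi_k\to\psi$, where $\operatorname{Re}\psi(z^{-2})=\log|z|-h(z)$.

The sign of the angular derivative in Lemma 2.4 (ii) says that $\operatorname{Im}(t\psi'(t))>0$ for $\operatorname{Im}t>0$. In the notation of Lemma 2.3, $d_{k,j}=\theta^k\sum_{i\le j}c_{k,i}\theta^{2i}$. That lemma proves (i). ∎

Let $D=k^2$. Let $J$ be the matrix indexed by $-D,\dots,D$ with entries $\frac12$ next to the diagonal and zeros elsewhere, and let $e_j$ be the coordinate vectors. For a finitely supported real measure $\mu$ on $(0,\infty)$, put
$$\|\mu\|=\sum_t|\mu(t)|,\qquad F_\mu(z)=\sum_t\mu(t)\,e_k^\top(zI-tJ)^{-1}e_0 .$$
We call $\mu$ *$k$-admissible* if its largest support point has positive mass and
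$$\sum_t\mu(t)t^{k+2j}>0\qquad\text{for all integers }j\ge0.$$

**Lemma 3.2.** *For all large $k$ there is a $k$-admissible measure $\mu_k$ with largest support point $1/\theta$ such that $\|\mu_k\|=O(k^9)$. Moreover, on each closed set disjoint from $[-1/\theta,1/\theta]$, we have $F_{\mu_k}-g_k=O(e^{-ck^2})$ uniformly, for some $c>0$.*

*Proof.* For a polynomial $p$, put $\Lambda(p)=(2\pi i)^{-1}\oint pg_k\,dz$, where the contour surrounds $[-1,1]$. If $n=k+2j$ with $j\ge0$, then
$$\Lambda(z^n)=d_{k,j},\qquad T_k(z^n)=2^{-n}\binom nj t^n .$$
Both expressions vanish for all other $n$, and so do $\Lambda(u_n)$ and $Z_n$. Counting walks from $0$ to $k$ shows that $T_k(z^n)=t^ne_k^\top J^ne_0$ for $n\le D$.

On the ellipse $z=\cosh((n+1)^{-1}+i\phi)$ we have $|u_n(z)|\le e(n+1)$ and $|z^2-1|\ge(n+1)^{-2}$. Lemma 3.1 (ii) thus gives $|\Lambda(u_n)|\le C(n+1)^3$, with an absolute constant $C$.

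Let $t_i\in(0,1)$ and $w_i>0$ be the nodes and weights of the $(D+1)$-point Gauss rule for $t\,dt$ on $[0,1]$. Define
$$\mu'(t_i)=w_i\sum_{n\le D}(2n+2)\Lambda(u_n)Z_n(t_i).$$
The rule is exact up to degree $2D+1$. By Lemma 2.2,
$$\sum_t\mu'(t)\,T_kp(t)=\Lambda(p)\tag{3.5}$$
for $p=u_0,\dots,u_D$, and hence for all $p$ of degree at most $D$. The Cauchy–Schwarz inequality gives
$$\|\mu'\|\le\sum_{n\le D}\sqrt{n+1}\,|\Lambda(u_n)|=O(k^9).$$

Put $\mu_k=\mu'+2\theta^D\|\mu'\|\,\delta_{1/\theta}$. Its moments of order $k+2j\le D$ are positive by (3.5) and Lemma 3.1 (i). In the moments of order greater than $D$, the new atom contributes more than $2\|\mu'\|$, while the rest has modulus at most $\|\mu'\|$. So $\mu_k$ is $k$-admissible.

By (3.5), the function $F_{\mu'}-g_k$, which is analytic in $G_0$, vanishes to order at least $D$ at infinity. It is $O(k^9)$ on any fixed ellipse $|\chi|=c_1<1$. By the Schwarz lemma it is $O(k^9(|\chi|/c_1)^D)$ outside that ellipse. Choose $c_1$ larger than the supremum of $|\chi|$ on the given set. The new atom contributes $O(k^9\theta^D)$ there, and the estimate follows. ∎

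The next lemma realizes an admissible measure by a splitting. The diagonal similarity in its last step is the imaginary gauge transformation of Hatano and Nelson [10].

**Lemma 3.3.** *Let $\kappa>1$, $k\ge1$, and let $\mu$ be $k$-admissible with largest support point $t_*$. There are matrices $U,V$, $\kappa$-balanced for $\mathbb R^n_+$ and with $U^{-1}\ge0$, such that the eigenvalues of $U^{-1}V$ outside $[-t_*,t_*]$ are the zeros of*
$$1-e^{s(k+1)}F_\mu(z)+\varepsilon(z).$$
*Here $\varepsilon$ is analytic off $[-t_*,t_*]$, and $|\varepsilon|\le\delta+5\delta^2$ with $\delta=\|\mu\|/\operatorname{dist}(z,[-t_*,t_*])$.*

*Proof.* **Step 1: the nodes.** For nodes $0<t_1<\dots<t_N$, define the Newton polynomials
$$\varphi_a(t)=\prod_{i<a}(t^2-t_i^2),\qquad 1\le a\le N+1.$$
On the set of nodes, $\varphi_1,\dots,\varphi_N$ are nonnegative and form a basis of the real functions, $\varphi_{N+1}$ vanishes, and
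$$t^2\varphi_a=t_a^2\varphi_a+\varphi_{a+1}.\tag{3.6}$$
We claim that the support of $\mu$ can be enlarged to a node set $\mathcal T\subset(0,t_*]$ for which
$$\sum_t\mu(t)t^{k+2j}\varphi_a(t)\varphi_{a'}(t)>0\qquad(0\le j\le D,\ 1\le a,a'\le N).\tag{3.7}$$

Let $\pi_1=1,\pi_2,\dots,\pi_d$ be the first $d$ Newton polynomials of the support itself, where $d$ is its cardinality. They are positive at $t_*$, and $\mu(t_*)>0$. So there is $L$ such that $\sum_t\mu(t)t^{k+2j}\pi_a\pi_{a'}>0$ for all $a,a'$ and all $j\ge L$.

Adjoin the nodes $\epsilon,2\epsilon,\dots,L\epsilon$, with zero mass. As $\epsilon\to0$, the polynomials $\varphi_1,\dots,\varphi_{L+d}$ tend to
$$1,\ t^2,\ \dots,\ t^{2L-2},\ t^{2L}\pi_1,\ \dots,\ t^{2L}\pi_d .$$
A product of two of these is either an even monomial or of the form $t^{2j}\pi_a\pi_{a'}$ with $j\ge L$. Hence the finitely many sums in (3.7) have positive limits, and (3.7) holds for small $\epsilon$.

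**Step 2: the matrices.** Choose weights $w(t)>|\mu(t)|$ on $\mathcal T$ with $\sum_tw(t)\le2\|\mu\|$. Consider pairs $(x,y)$ of real functions on $\{-D,\dots,D\}\times\mathcal T$, with the positive definite inner product
$$\langle(x,y),(x',y')\rangle=\sum_{j,t}\big[w(t)(xx'+yy')+\mu(t)(xy'+yx')\big].$$
Let $B_0$ act on each component by $(B_0x)(j,t)=\frac t2x(j-1,t)$, where values outside the index range are zero. Its adjoint is given by $(B_0^*x)(j,t)=\frac t2x(j+1,t)$.

The vectors
$$\xi_{j,a}=(e_j\,t^{|j|}\varphi_a,\,0),\qquad\eta_{j,a}=(0,\,e_j\,t^{|k-j|}\varphi_a)$$
form a basis. By (3.6), both $B_0$ and $B_0^*$ have nonnegative matrices in this basis.

The Gram matrix $Q$ of the basis is also nonnegative. For two vectors $\xi_{j,a}$, or two vectors $\eta_{j,a}$, this follows from $\varphi_a\ge0$. For mixed pairs it follows from (3.7), because $|j|+|k-j|\in\{k,k+2,\dots,k+2D\}$.

Put $\xi=\xi_{0,1}$, $\eta=\eta_{k,1}$ and
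$$B=B_0+\xi\langle\eta,\cdot\rangle .$$
Since $Q\ge0$, the matrices $X$ and $X'$ of $B$ and $B^*$ are nonnegative. They satisfy $X^\top Q=QX'$. Define
$$U=Q^{-1},\qquad H=(e^sX+e^{-s}X')^\top,\qquad V=UH .$$
Then $U$ is symmetric positive definite, $U^{-1}\ge0$, and
$$H^\dagger=QH^\top Q^{-1}=(e^{-s}X+e^sX')^\top .$$
Thus (3.1) holds entrywise.

**Step 3: the eigenvalues.** The matrix $H$ has the same spectrum as $e^sB+e^{-s}B^*$. Conjugating by the multiplication operator $e^{sj}$ turns the latter into
$$J_0+\gamma\,\xi\langle\eta,\cdot\rangle+\gamma^{-1}\eta\langle\xi,\cdot\rangle,\qquad J_0=B_0+B_0^*,\quad\gamma=e^{s(k+1)} .$$
The operator $J_0$ is self-adjoint and acts as $tJ$ at the node $t$, so its spectrum lies in $[-t_*,t_*]$.

Extend the inner product bilinearly and put $\mathcal R=(zI-J_0)^{-1}$. Then $\langle\eta,\mathcal R\xi\rangle=\langle\xi,\mathcal R\eta\rangle=F_\mu(z)$. The determinant formula for a perturbation of rank two gives
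$$\frac{\det(zI-H)}{\det(zI-J_0)}=(1-\gamma F_\mu)(1-\gamma^{-1}F_\mu)-\langle\xi,\mathcal R\xi\rangle\langle\eta,\mathcal R\eta\rangle .$$
Here $|F_\mu|\le\delta$, and each of the last two factors has modulus at most $2\delta$. This proves the lemma. ∎

**Theorem 3.2.** *Let $\kappa>1$ and $0<q<1$. The closure of the set of eigenvalues of $H$, as the splitting ranges over $\mathcal B(\kappa,q)$, is $q\Omega_\kappa$. The same is true for $\mathcal B_+(\kappa,q)$.*

*Proof.* Both closures lie in $q\Omega_\kappa$, by Theorem 3.1 and because $\Omega_\kappa$ is star-shaped. It remains to prove the reverse inclusion for $\mathcal B_+(\kappa,q)$.

First let $\kappa<e^\pi$. Fix a non-real $\lambda$ with $h(\lambda)<s$, and fix $0<\theta<1$. Apply Lemma 3.3 to
$$\mu=e^{kh(\lambda)-s(k+1)}\mu_k,$$
and denote the resulting iteration matrix by $H_k$. Since $h(\lambda)<s$, Lemma 3.2 gives $\|\mu\|\to0$. By the same lemma, the eigenvalues of $H_k$ outside $[-1/\theta,1/\theta]$ are the zeros of an analytic function
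$$\Delta_k(z)=1-e^{kh(\lambda)}g_k(z)+o(1).$$
The error tends to zero uniformly on closed sets disjoint from that segment.

On the circle $|z|=\theta^{-2}$ we have $h(z/\theta)>s$. By Lemma 3.1 (iii), $e^{kh(\lambda)}g_k\to0$ uniformly on this circle. By the maximum principle, the same holds outside it. Hence $\varrho(H_k)<\theta^{-2}$ for large $k$.

On a small disc about $\theta\lambda$, write $h(\lambda)-h(z/\theta)=\operatorname{Re}\Psi(z)$, with $\Psi$ analytic and $\Psi(\theta\lambda)=0$. Lemma 2.4 (ii) shows that $\Psi'(\theta\lambda)\ne0$. For large $k$ the function $g_k$ has no zeros in this disc. We may thus write
$$e^{kh(\lambda)}g_k=e^{k\Psi_k},\qquad|\operatorname{Im}\Psi_k(\theta\lambda)|\le\pi/k .$$
By Lemma 3.1 (iii), $\Psi_k\to\Psi$ locally uniformly. Hurwitz's theorem gives zeros $z_k\to\theta\lambda$ of $\Psi_k$. Then
$$\Delta_k(z_k+\zeta/k)\to1-e^{\Psi'(\theta\lambda)\zeta}$$
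locally uniformly in $\zeta$. A second application of Hurwitz's theorem gives eigenvalues of $H_k$ that tend to $\theta\lambda$.

Multiplying $V$ by $q\theta^2$ produces members of $\mathcal B_+(\kappa,q)$ with eigenvalues tending to $q\theta^3\lambda$. Now let $\theta\to1$, and recall that the points $\lambda$ under consideration are dense in $\Omega_\kappa$.

If $\kappa\ge e^\pi$, then $\mathcal B_+(\kappa,q)$ contains $\mathcal B_+(\kappa',q)$ for every $\kappa'<e^\pi$. The set $\Omega_{\kappa'}$ contains the two sectors spanned by its arcs, whose half-angle tends to $\pi/2$ as $\kappa'\to e^\pi$. The closure is therefore the whole disc of radius $q$. ∎

### 3.3. Comparison results

A semi-iterative method based on (1.2) multiplies the initial error by $p_m(H)$ after $m$ steps. Here $p_m$ belongs to the set $\mathcal P_m$ of polynomials of degree at most $m$ with $p(1)=1$. The passage from an eigenvalue region to the optimal factor is classical [6], [7]. Combined with Theorems 3.1 and 3.2, it gives the following result.

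**Theorem 3.3.** *Let $\kappa>1$, $0<q<1$ and $r=r(\kappa,q)$.*

(i) *For every $r'>r$ there are real polynomials $p_m\in\mathcal P_m$ and a constant $C$, depending only on $\kappa,q,r'$, such that $\varrho(p_m(H))\le Cr'^m$ for every splitting in $\mathcal B(\kappa,q)$. If (3.2) holds, then also $\|p_m(H)\|_U\le CMr'^m$.*

(ii) *For every $m$ and $\epsilon>0$ there is a splitting in $\mathcal B_+(\kappa,q)$ such that $\varrho(p(H))\ge(1-\epsilon)r^m$ for all $p\in\mathcal P_m$.*

(iii) *We have $r<q$ if and only if $\kappa<e^\pi$. In that case*
$$\lim_{q\to1}\frac{\log r(\kappa,q)}{\log q}=\frac12\Big(\frac\pi{\log\kappa}+\frac{\log\kappa}\pi\Big).$$

*Proof.* Part (iii) is Lemma 2.4 (iv) together with the definition of $r$ for $\kappa\ge e^\pi$.

Let $\mathcal G$ be the Green function for $q\Omega_\kappa$. Outside this set it equals $h(z/q)-s$ if $\kappa<e^\pi$, and $\log|z/q|$ otherwise. In both cases $e^{-\mathcal G(1)}=r$.

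(i) For $\kappa\ge e^\pi$ take $p_m=z^m$. Otherwise choose $\delta>0$ with $re^\delta<\min\{r',1\}$. The set $E=\{\mathcal G\le\delta\}$ is bounded by an analytic Jordan curve surrounding $q\Omega_\kappa$, and the Green function of its complement is $\mathcal G-\delta$.

By Lemma 2.1 (ii), there are polynomials $f_m$ of degree less than $m$ that approximate $1/(1-z)$ on $E$ with error $O(r'^m)$. By symmetry they may be taken real. Then $p_m=1-(1-z)f_m$ belongs to $\mathcal P_m$ and is $O(r'^m)$ on $E$. The inclusion in Theorem 3.1 gives the bound for the spectral radius. The resolvent estimate, applied to
$$p_m(H)=\frac1{2\pi i}\oint_{\partial E}p_m(z)(zI-H)^{-1}dz,$$
gives the bound for the norm.

(ii) The polynomials of degree at most $m$ with $\max_{q\Omega_\kappa}|p|=1$ are equicontinuous on $q\Omega_\kappa$. By Theorem 3.2, there are therefore finitely many eigenvalues $\lambda_i$ of members of $\mathcal B_+(\kappa,q)$ such that
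$$\max_i|p(\lambda_i)|\ge(1-\epsilon)\max_{q\Omega_\kappa}|p|\qquad(\deg p\le m).$$
The direct sum of these splittings belongs to $\mathcal B_+(\kappa,q)$. For $p\in\mathcal P_m$, Lemma 2.1 (i) gives $\max_{q\Omega_\kappa}|p|\ge r^m$. ∎

The lower bound in (ii) holds even when the polynomial is chosen with full knowledge of the matrix.

We return to double splittings. For real $\omega\ne0$ and real $\beta$, put
$$P=\omega^{-1}U,\qquad R=(1+\beta)P-A,\qquad S=-\beta P.\tag{3.8}$$
Then (1.3) becomes the general stationary two-step method with scalar parameters,
$$x^{m+1}=x^m+\omega U^{-1}(b-Ax^m)+\beta(x^m-x^{m-1}).$$
The choice $\omega=1$, $\beta=0$ gives (1.2), whose worst-case factor is $q$. For $\beta>0$, (3.8) is not a double $K$-weak splitting of either type.

**Theorem 3.4.** *Let $\kappa>1$ and $0<q<1$, and let $W$ be the iteration matrix of (3.8).*

(i) *There are $\omega,\beta$ with $\sup_{\mathcal B(\kappa,q)}\varrho(W)<q$ if and only if*
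$$q^2+2\ell^4<1 .$$
*The same equivalence holds for $\mathcal B_+(\kappa,q)$.*

(ii) *Let $\kappa<e^\pi$, $\omega=2/(1+\sqrt{1-q^2})$ and $\beta=\omega-1$. Then every splitting in $\mathcal B(\kappa,q)$ satisfies*
$$\varrho(W)\le\frac{\sqrt\kappa\,q}{1+\sqrt{1-q^2}} .$$

*Proof.* The eigenvalues of $W$ are the roots of
$$\zeta^2-c(\lambda)\zeta+\beta=0,\qquad c(\lambda)=1+\beta-\omega+\omega\lambda,$$
for $\lambda\in\sigma(H)$. By Theorem 3.2, the supremum of $\varrho(W)$ over either class is the largest modulus of a root for $\lambda\in q\Omega_\kappa$.

Put $\gamma=\beta/q^2$. By the Schur–Cohn criterion, both roots have modulus less than $q$ if and only if $|\gamma|<1$ and $c(\lambda)$ lies in the ellipse
$$\mathcal E=\Big\{c:\ \frac{(\operatorname{Re}c)^2}{q^2(1+\gamma)^2}+\frac{(\operatorname{Im}c)^2}{q^2(1-\gamma)^2}<1\Big\}.$$

*Sufficiency in* (i). The hypothesis means that $\ell<1$ and $q^2<\cos2\alpha$. Take $\omega=1+\beta$. For $\lambda=qz$, the quadratic form defining $\mathcal E$ equals
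$$|z|^2+2\gamma\,(q^2|z|^2-\operatorname{Re}z^2)+O(\gamma^2),$$
uniformly on $\Omega_\kappa$. The coefficient of $\gamma$ is bounded above by a negative constant on a neighbourhood of $\Gamma$. On the rest of $\Omega_\kappa$, the modulus $|z|$ is bounded away from $1$. So every sufficiently small $\gamma>0$ works.

*Necessity in* (i). Suppose that $q^2+2\ell^4\ge1$, $|\gamma|<1$ and $c(q\Omega_\kappa)\subseteq\mathcal E$. Define $\phi\in(0,\pi/4)$ by $\cos2\phi=q^2$. Then $\pm q$ and $\pm qe^{i\phi}$ belong to $q\Omega_\kappa$.

Put $t=\min\{1,|\omega|/(1+\beta)\}$. Let $\lambda=x+iy$ be $q$ or $qe^{i\phi}$. For one choice of sign,
$$|\operatorname{Re}c(\pm\lambda)|=|1+\beta-\omega|+|\omega|x\ge(1+\beta)(1-t+tx),$$
while $|\operatorname{Im}c(\pm\lambda)|\ge(1+\beta)ty$. Hence
$$c_\lambda:=(1+\beta)(1-t+t\lambda)\in\mathcal E .$$
We derive a contradiction in each of three cases.

*Case $\gamma\le0$.* Here $c_q\ge(1+q^2\gamma)q\ge(1+\gamma)q$, so $c_q\notin\mathcal E$.

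*Case $0<\gamma\le\frac13$.* Take $\lambda=qe^{i\phi}$. By the Cauchy–Schwarz inequality, the functional
$$L(c)=\frac{\cos\phi\,\operatorname{Re}c}{1+\gamma}+\frac{\sin\phi\,\operatorname{Im}c}{1-\gamma}$$
is less than $q$ on $\mathcal E$. However,
$$L((1+\beta)\lambda)=q\,\frac{1-\beta^2}{1-\gamma^2}\ge q,\qquad L(1+\beta)\ge\sqrt{\frac{1+q^2}2}\cdot\frac{3+q^2}4\ge q.$$
In the last step, each factor is at least $\sqrt q$ by the inequality of arithmetic and geometric means. Thus $L(c_\lambda)\ge q$.

*Case $\gamma>\frac13$.* Again take $\lambda=x+iy=qe^{i\phi}$. Then $y\operatorname{Re}c_\lambda+(1-x)\operatorname{Im}c_\lambda=(1+\beta)y$, and the Cauchy–Schwarz inequality gives
$$y^2\big[(1+\beta)^2-q^2(1+\gamma)^2\big]<q^2(1-x)^2(1-\gamma)^2 .$$
The bracket equals $(1-q^2)(1-q^2\gamma^2)$. Also, $y^2=q^2(1-q^2)/2$ and $q^2\le x<1$. It follows that $1-\gamma^2<2(1-\gamma)^2$, that is, $\gamma<\frac13$. This proves (i).

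(ii) These parameters satisfy $\sqrt\beta=q/(1+\sqrt{1-q^2})$ and $c(qz)=2\sqrt\beta\,z$. For $z\in[-1,1]$, both roots have modulus $\sqrt\beta$. For other $z\in\Omega_\kappa$, they are $\sqrt\beta\,\chi(z)^{\pm1}$, and Lemma 2.4 (iii) gives $|\chi(z)|^{-1}\le e^{h(z)}\le\sqrt\kappa$. ∎

## 4. Numerical computations

Table 1 lists rounded values of (2.2) for $q=0.99$. They are evaluations of the worst-case formula, not measurements on test matrices. The ratio $\log r/\log q$ is the factor by which the asymptotic number of iterations can be reduced.

| $\ell$ | $\kappa$ | $r(\kappa,q)$ | $\log r/\log q$ | gain by (3.8) |
|---|---|---|---|---|
| 0.01 | 1.03 | 0.8807 | 12.6 | yes |
| 0.10 | 1.37 | 0.9521 | 4.88 | yes |
| 0.25 | 2.19 | 0.9789 | 2.12 | yes |
| 0.50 | 4.81 | 0.9875 | 1.25 | no |
| 1.00 | 23.14 | 0.9900 | 1.00 | no |

*Table 1. Optimal worst-case factors for $q=0.99$.*

In the first row, Theorem 3.4 (ii) gives $\varrho(W)<0.882$, so the double splitting with the parameters of Golub and Varga is nearly optimal. In the fourth row, a semi-iterative method still gains, although no double splitting (3.8) does. As $\kappa\to1$, formula (2.2) tends to the Chebyshev factor $q/(1+\sqrt{1-q^2})$.

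## 5. Concluding remarks

For $\kappa$-balanced splittings with $\varrho(H)\le q<1$, the findings are as follows.

- The eigenvalue region is $q\Omega_\kappa$. General cones produce no larger region than entrywise weak regular splittings of both types.
- The optimal worst-case semi-iterative factor is $r(\kappa,q)$, and it improves on the single splitting exactly when $\kappa<e^\pi$. The norm estimate depends on the matrix and the cone only through the constant $M$ in (3.2).
- Double splittings with scalar parameters improve the worst case exactly when $q^2+2\ell^4<1$. For fixed $\kappa\in(1,e^\pi)$ and $q$ near $1$, they gain nothing although general semi-iterative methods do.

The lower bounds use matrices of unbounded order and non-diagonal $U$. We have not determined the region for a fixed order, for sparse $U$, or for a prescribed family of non-polyhedral cones such as the ice cream cones. Theorem 3.1 applies in all these cases but need not be sharp.

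## References

[1] M. Akian, S. Gaubert, Z. Qu, O. Saadi: Multiply accelerated value iteration for non-symmetric affine fixed point problems and application to Markov decision processes. arXiv:2009.10427.

[2] W. Bergweiler, A. Eremenko: Distribution of zeros of polynomials with positive coefficients. arXiv:1409.4640.

[3] A. M. Cormack: Representation of a function by its line integrals, with some radiological applications II. J. Appl. Phys. 35 (1964), 2908–2913.

[4] V. De Angelis: Asymptotic expansions and positivity of coefficients for large powers of analytic functions. Int. J. Math. Math. Sci. 16 (2003), 1003–1025.

[5] M. Fiedler: Numerical range of matrices and Levinger's theorem. Linear Algebra Appl. 220 (1995), 171–180.

[6] M. Eiermann, W. Niethammer, R. S. Varga: A study of semiiterative methods for nonsymmetric systems of linear equations. Numer. Math. 47 (1985), 505–533.

[7] T. A. Driscoll, K.-C. Toh, L. N. Trefethen: From potential theory to matrix iterations in six steps. SIAM Rev. 40 (1998), 547–578.

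[8] G. H. Golub, R. S. Varga: Chebyshev semi-iterative methods, successive overrelaxation iterative methods, and second order Richardson iterative methods I. Numer. Math. 3 (1961), 147–156.

[9] V. Goyal, J. Grand-Clément: A first-order approach to accelerated value iteration. arXiv:1905.09963.

[10] N. Hatano, D. R. Nelson: Localization transitions in non-Hermitian quantum mechanics. Phys. Rev. Lett. 77 (1996), 570–573.

[11] G. Hou: Comparison theorems for double splittings of $K$-monotone matrices. Appl. Math. Comput. 244 (2014), 382–389.

[12] A. Kolchinsky, N. Ohga, S. Ito: Cycle affinity and winding localize eigenvalues of Markov generators. arXiv:2605.15884.

[13] B. F. Logan, L. A. Shepp: Optimal reconstruction of a function from its projections. Duke Math. J. 42 (1975), 645–659.

[14] T. Ransford: Potential Theory in the Complex Plane. Cambridge University Press, Cambridge, 1995.

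[15] V. Shekhar, N. Mishra, D. Mishra: On the convergence theory of double $K$-weak splittings of type II. Appl. Math. 67 (2022), 341–369.

[16] S.-Q. Shen, T.-Z. Huang: Convergence and comparison theorems for double splittings of matrices. Comput. Math. Appl. 51 (2006), 1751–1760.

[17] M. Uhl, U. Seifert: Affinity-dependent bound on the spectrum of stochastic matrices. J. Phys. A: Math. Theor. 52 (2019), 405002.

[18] C. Wang: Comparison results for $K$-nonnegative double splittings of $K$-monotone matrices. Calcolo 54 (2017), 1293–1303.

[19] Z. I. Woźnicki: Estimation of the optimum relaxation factors in partial factorization iterative methods. SIAM J. Matrix Anal. Appl. 14 (1993), 59–73.
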